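# The Exact Penalty of Multiple-Source Adaptation with Limited Target Labeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Mansour, Mohri, Ro, Suresh and Wu showed that a learner with $p$ source domains and $m_0$ labeled target examples can match the excess risk bound of the best source mixture, up to an additive penalty. They determined this penalty within logarithmic factors. We determine it with its leading constant. For binary classes of VC-dimension $d$, it equals
$$(1+o(1))\sqrt{\frac{(p-1)\log R}{8m_0}},\qquad R=\frac{\min\{d,m_0\}}{p}\to\infty,$$
uniformly in $p\ge2$. Thus a logarithm is necessary, already for two sources, and the optimal penalty depends on the complexity of the class. If the benchmark is multiplied by $1+\eta$, then $R$ is replaced by $\min\{R,\eta^{-2}\}$. For fixed source losses in $(0,1/2)$, we show that the rate $m_0^{-1/2}$ can be guaranteed exactly when the optimal mixture loss is piecewise linear in the weights. Finally, knowing the discrepancy level in advance replaces $p-1$ by $p-2$.

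## 1 Introduction

Labeled data for a new task is often scarce, while data for related tasks is plentiful. A learner can then train on a mixture of the related sources and spend its target labels on choosing the mixture. How much accuracy does this choice cost?

The theory of adaptation compares domains by divergences that depend on the hypothesis set, such as the $d_A$-distance of Ben-David et al. (2007) and the discrepancy of Mansour et al. (2009). Targets that are mixtures of sources were studied by Mansour et al. (2008).

Mansour et al. (2020) considered targets that are only close in discrepancy to a mixture. Their benchmark is $\mathcal E(\lambda^*)$, the excess risk bound of the best mixture weight. Their algorithm LMSA trains one model for each point of an $\epsilon$-cover of the simplex and selects among these on the target sample. At fixed confidence, its excess risk exceeds the benchmark by $O(\epsilon+\sqrt{p\log(p/\epsilon)/m_0})$. They also gave a lower bound of $\Omega(\sqrt{p/m_0})$, on instances with $\mathcal E(\lambda^*)=0$.

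Later work has treated neighboring questions. Deng et al. (2023) studied the optimization of mixture weights. Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026) proved limits on adapting to sources of unknown individual quality. Closest to us, Wegel et al. (2026) bounded the excess risk by a covering number of the Pareto front, for target losses that are approximately monotone in the source losses. They showed that their method can outperform LMSA on exact mixtures. To our knowledge, the gap between the two bounds of Mansour et al. (2020) has remained open.

This paper closes the gap. The main contribution is a lower bound in which one undetectable hypothesis uses up the whole allowance $\mathcal E(\lambda^*)$, while the same discrepancy budget erases the advantage of every nearly correct mixture. The learner is left with an unstructured selection problem among about $R^{(p-1)/4}$ models. A localized algorithm attains the same constant. For fixed $p$ and unrestricted $d$, the guarantee of Mansour et al. (2020) is asymptotic to $\sqrt{2p\log(m_0)/m_0}$. It can therefore be improved by the factor $4\sqrt{p/(p-1)}$, and by no more.

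Section 2 defines the penalty. Section 3 gives the algorithm and the lower bound. Section 4 characterizes the penalty for fixed source losses, and Section 5 treats a known discrepancy level.

## 2 Preliminaries

We first fix notation and then state the minimax problem.

### 2.1 Definitions and notation

Labels lie in $\{-1,+1\}$, and $\mathcal L_{\mathcal D}(h)$ is the zero-one risk of $h$ under $\mathcal D$. A learner may return any randomized classifier, not necessarily one from the hypothesis set $\mathcal H$. We make the usual measurability assumptions. Logarithms are natural, and $c,C$ denote positive absolute constants whose values may change.

The target is $\mathcal D_0$ and the sources are $\mathcal D_1,\dots,\mathcal D_p$. The learner has $m_k$ examples from $\mathcal D_k$, with empirical distribution $\widehat{\mathcal D}_k$. We abbreviate
$$n=m_0,\qquad q=p-1.$$
For $\lambda$ in the simplex $\Delta_p$, let $\mathcal D_\lambda=\sum_k\lambda_k\mathcal D_k$ and $\overline{\mathcal D}_\lambda=\sum_k\lambda_k\widehat{\mathcal D}_k$. The discrepancy and the excess risk are
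$$\operatorname{disc}(\mathcal D,\mathcal D')=\sup_{h\in\mathcal H}|\mathcal L_{\mathcal D}(h)-\mathcal L_{\mathcal D'}(h)|,\qquad \operatorname{ex}(g)=\mathcal L_{\mathcal D_0}(g)-\inf_{h\in\mathcal H}\mathcal L_{\mathcal D_0}(h).$$

Each hypothesis has a loss vector $v(h)=(\mathcal L_{\widehat{\mathcal D}_k}(h))_{k=1}^p$. Let $K$ be the set of these vectors. We allow *known sources*, meaning $m_k=\infty$ and $\widehat{\mathcal D}_k=\mathcal D_k$ for $k\ge1$; in that case we assume that $K$ is compact. Define
$$f(\lambda)=\min_{v\in K}\langle\lambda,v\rangle,\qquad \operatorname{gap}_\lambda(v)=\langle\lambda,v\rangle-f(\lambda).$$
Both are 1-Lipschitz in $\lambda$ for the $\ell_1$ norm. We fix a minimizer $h_\lambda$ of the risk under $\overline{\mathcal D}_\lambda$.

### 2.2 Problem formulation

The benchmark of Mansour et al. (2020) is $\mathcal E(\lambda^*)=\min_{\lambda\in\Delta_p}\mathcal E(\lambda)$, where
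$$\mathcal E(\lambda)=2\operatorname{disc}(\overline{\mathcal D}_\lambda,\mathcal D_\lambda)+2\operatorname{disc}(\mathcal D_0,\mathcal D_\lambda).$$
Fix any source sample sizes $m_1,\dots,m_p\in[n,\infty]$. For $\eta\ge0$, the *minimax penalty* is
$$\operatorname{Pen}_\eta(p,d,n)=\sup_{\operatorname{VC}(\mathcal H)\le d}\ \inf_{\mathcal A}\ \sup_{\mathcal D_0,\dots,\mathcal D_p}\mathbb E\big[\operatorname{ex}(h_{\mathcal A})-(1+\eta)\mathcal E(\lambda^*)\big].$$
Their problem is the case $\eta=0$.

The upper bounds use two facts. First, put $\delta=\operatorname{disc}(\mathcal D_0,\overline{\mathcal D}_{\lambda^*})$. Then $\delta\le\min\{1,\mathcal E(\lambda^*)/2\}$, and every $h\in\mathcal H$ satisfies
$$\operatorname{ex}(h)\le2\delta+\operatorname{gap}_{\lambda^*}(v(h)).\tag{1}$$

Second, run exponential weights on $m$ target examples, with learning rate $\kappa$ and prior weights $\pi$ of total mass at most one. Let $g$ be the average of its randomized predictors. The standard regret bound (Cesa-Bianchi and Lugosi, 2006, Chapter 2) gives, for every candidate $h$,
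$$\mathbb E\,\mathcal L_{\mathcal D_0}(g)\le\mathcal L_{\mathcal D_0}(h)+\frac{\log(1/\pi(h))}{\kappa m}+\frac\kappa8.\tag{2}$$
For a uniform prior on $N$ candidates and the best $\kappa$, the last two terms sum to $\sqrt{\log(N)/(2m)}$. By Azuma's inequality, $\mathcal L_{\mathcal D_0}(g)$ exceeds the right side of (2) by more than $s$ with probability at most $e^{-ms^2/2}$.

## 3 Unknown target mixture

This section proves the main result.

**Theorem 1.** *Let $2\le p\le\min\{d,n\}$ and $\eta\in[0,1]$. Put $R=\min\{d/p,\ n/p,\ \eta^{-2}\}$, with $0^{-2}=\infty$. Then*
$$c\sqrt{\frac{p\log(2R)}n}\le\operatorname{Pen}_\eta(p,d,n)\le C\sqrt{\frac{p\log(2R)}n}.$$
*Moreover, as $R\to\infty$, uniformly in all other parameters,*
$$\operatorname{Pen}_\eta(p,d,n)=(1+o(1))\sqrt{\frac{(p-1)\log R}{8n}}.$$

For $\eta=0$ and unrestricted $d$, a small penalty $\epsilon$ therefore takes $(1+o(1))\frac{p-1}{4\epsilon^2}\log\frac1\epsilon$ target labels. For $\eta=1$, it takes $\Theta(p/\epsilon^2)$. In particular, no family of instances with $\mathcal E(\lambda^*)=0$ can exhibit the logarithm.

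### 3.1 LMSA-Local algorithm

The algorithm first locates $\lambda^*$ roughly. It then covers the simplex with a resolution that decreases away from this estimate. Distances are measured in the seminorm $\|w\|=\max_{v\in K}|\langle w,v\rangle|$. Throughout this subsection we condition on the source samples, which fixes $K$, $\lambda^*$ and $\delta$. The next two lemmas are proved in Appendix A.

**Lemma 2.** *There is an absolute constant $C_1\ge e^2$ with the following property. For every $\mu\in\Delta_p$, $r>0$ and $\tau\in(0,1]$, there is a set $\Lambda\subset\Delta_p$ of size at most $(C_1/\tau)^{q/2}$ such that*
$$\min_{\lambda'\in\Lambda}\operatorname{gap}_\lambda(v(h_{\lambda'}))\le\tau r\qquad\text{for all }\lambda\in\Delta_p\text{ with }\|\lambda-\mu\|\le r.$$

**Lemma 3.** *From $n_1$ target examples one can compute $\mu\in\Delta_p$ with $\mathbb E\|\mu-\lambda^*\|\le4\delta+4\sqrt{p/n_1}$.*

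Set
$$\gamma=\frac1{4+\log R},\quad n_1=\lceil\gamma n\rceil,\quad n_2=n-n_1,\quad \tau=\frac1{12}\sqrt{\frac\gamma R},\quad N=(C_1/\tau)^{q/2}.$$
Then $n_2\ge n/2$ and $\log N\ge1$.

> **Algorithm LMSA-Local**
>
> 1. On the first $n_1$ target examples, compute the estimate $\mu$ of Lemma 3 and an empirical risk minimizer $\hat h$.
> 2. Let $r_j=2^j\tau^{-1}\sqrt{p/n}$, for $j=0,1,\dots$ up to the first $j$ with $r_j\ge2$. Let $\Lambda_j$ be the set of Lemma 2 for $(\mu,r_j,\tau)$.
> 3. Give prior weight $1/2$ to $\hat h$, and $2^{-j-2}/N$ to each $h_\lambda$ with $\lambda\in\Lambda_j$.
> 4. Run exponential weights on the other $n_2$ examples with $\kappa=\sqrt{8\log(N)/n_2}$. Return the average predictor $g$.

**Theorem 4.** *For parameters as in Theorem 1 and any source samples,*
$$\mathbb E\operatorname{ex}(g)\le(1+\eta)\mathcal E(\lambda^*)+\sqrt{\frac{q\log(CR/\gamma)}{8n_2}}+C\sqrt{\frac pn}.$$

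*Proof.* Let $U=\sqrt{\log(N)/(2n_2)}$. This is the middle term of the bound, since $\log N=\frac q4\log(144C_1^2R/\gamma)$.

Let $j$ be the first index with $r_j\ge\|\mu-\lambda^*\|$. Then $\tau r_j\le\sqrt{p/n}+2\tau\|\mu-\lambda^*\|$. Some candidate of level $j$ has gap at most $\tau r_j$ at $\lambda^*$. Since $\kappa n_2\ge\sqrt n$, the last two terms of (2) for this candidate sum to at most
$$U+\frac{j+2}{\sqrt n}\le U+2\tau r_j.$$
Combining this with (1) and Lemma 3, we get
$$\mathbb E\operatorname{ex}(g)\le2\delta+U+3\sqrt{\frac pn}+24\tau\Big(\delta+\sqrt{\frac p{n_1}}\Big)\le2\delta+U+5\sqrt{\frac pn}+2\delta\sqrt{\frac\gamma R}.\tag{3}$$
Comparing instead with $\hat h$ and using the VC bound, we get, for an absolute constant $C_0$,
$$\mathbb E\operatorname{ex}(g)\le C_0\sqrt{d/n_1}+U+1/\sqrt n.\tag{4}$$

If $2\delta\ge C_0\sqrt{d/n_1}$, then (4) proves the theorem. Otherwise, the last term of (3) is at most $C_0\sqrt{p/n}$ when $R=d/p$, at most $2\sqrt{p/n}$ when $R=n/p$, and at most $2\eta\delta$ when $R=\eta^{-2}$. Since $2\delta\le\mathcal E(\lambda^*)$, the theorem follows. ∎

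As $R\to\infty$, we have $\gamma\to0$ and $\log(1/\gamma)=o(\log R)$. Also $n_2/n\to1$, because $n\ge R$. Together with $p\le2q$, this gives both upper bounds of Theorem 1. Like LMSA, the algorithm trains a number of models that is exponential in $p$.

### 3.2 Lower bound

We use targets with two planted signals. Fix integers $N,J\ge1$ and numbers $\gamma,\theta\in(0,1)$ and $0\le\beta_1,\dots,\beta_N\le\beta\le1$. These symbols are no longer tied to their values in Section 3.1.

An input $x$ has the following independent coordinates: a bit $s$ with $\Pr[s=1]=\gamma$, uniform signs $a_i$ and $b_{ij}$ for $i\le N$ and $j\le J$, and possibly some further uniform signs. Under the distribution $P_{ij}$, the label satisfies
$$\mathbb E[y\mid x]=\begin{cases}\theta a_i&\text{if }s=0,\\ \beta_ib_{ij}&\text{if }s=1.\end{cases}$$
We call $\frac12-\mathcal L_{\mathcal D}(g)$ the *edge* of $g$ under $\mathcal D$. The next lemma, proved in Appendix B, bounds the edge of any learner.

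**Lemma 5.** *Let $(i,j)$ be uniform, and let a randomized learner compute a classifier $g$ from $n$ examples of $P_{ij}$. For every $u\in(0,1]$,*
$$\mathbb E\Big|\frac12-\mathcal L_{P_{ij}}(g)\Big|\le\theta\exp\Big(\frac{un\theta^2}{2(1-\theta^2)}-\frac{u\log N}{1+u}\Big)+(\theta+\beta)\sqrt{\frac{e^{n\beta^2}}J}.$$

It remains to place many such targets close to the mixtures of only $p$ sources.

**Theorem 6.** *For parameters as in Theorem 1, $\operatorname{Pen}_\eta(p,d,n)\ge c\sqrt{p/n}$. As $R\to\infty$, uniformly in the other parameters,*
$$\operatorname{Pen}_\eta(p,d,n)\ge(1-o(1))\sqrt{\frac{q\log R}{8n}}.$$

*Proof.* For the first bound, let $\mathcal H$ consist of all labelings of $\lfloor p/2\rfloor$ points. Let the sources be the point masses on the labeled points, with one repeated if $p$ is odd. Every target on these points has $\mathcal E(\lambda^*)=0$. The classical lower bound for agnostic learning, $c\sqrt{k/n}$ for $k\le n$ shattered points (Anthony and Bartlett, 1999, Chapter 5), gives the claim.

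For the second bound, fix $\gamma\in(0,1/4]$. All limits below are taken as $R\to\infty$, at rates that depend only on $\gamma$. Put
$$\alpha=\frac\gamma{16}\sqrt{\frac{pR}n},\qquad\theta=(1-\gamma)\sqrt{\frac{q\log R}{2n}},\qquad\epsilon=\frac{(1-\gamma)\theta}2=(1-\gamma)^2\sqrt{\frac{q\log R}{8n}}.$$
Since $pR\le n$, we have $\alpha\le\gamma/16$ and $\theta\to0$. Also $\epsilon/\alpha\le(6/\gamma)\sqrt{\log(R)/R}$ and $\sqrt{p/n}=o(\epsilon)$.

*The packing.* On $[0,1]^q$ use the norm given by $|z|^2=\frac1q\sum_kz_k^2$, and let $\rho=\sqrt{\epsilon/\alpha}$. A ball of radius $\rho$ has volume at most $(5\rho)^q$. Hence a maximal $\rho$-separated set has at least $(5\rho)^{-q}$ points. Discarding some if necessary, we obtain $\rho$-separated points $z^1,\dots,z^N$ with
$$N\le R^{q/4},\qquad\log N=(1-o(1))\frac q4\log R.$$
Define
$$\delta_i=\alpha(1+|z^i|^2)-\epsilon,\qquad\beta_i=\frac{4\delta_i}\gamma,\qquad\beta=\frac12\sqrt{\frac{pR}n},\qquad J=\lceil2^{d/2}\rceil.$$
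For large $R$ we have $\alpha/2\le\delta_i\le2\alpha$, and so $0\le\beta_i\le\beta\le1/2$. The possible targets are the distributions $P_{ij}$.

*The sources and the class.* Source $k$ is uniform on its own copy of $[0,1]$, disjoint from the target inputs, and always has label $+1$. There is one hypothesis $h_{ij}$ for each pair $(i,j)$. On target inputs, it predicts $a_i$ if $s=0$ and $b_{ij}$ if $s=1$. On source $k$, it predicts $+1$ exactly on the initial interval of length
$$\tfrac12+\alpha\big(1+2z^i_k-|z^i|^2\big),\qquad\text{where }z^i_p:=0.$$
Since $\log_2N\le pR/4\le d/4$, the class has at most $2^d$ members for large $R$. Its VC-dimension is thus at most $d$.

*The discrepancy.* Let $\lambda^i_k=z^i_k/q$ for $k\le q$, and put the remaining weight on source $p$. Under $\mathcal D_{\lambda^i}$, the edge of $h_{i'j'}$ is
$$\alpha\Big(1+\frac2q\sum_{k\le q}z^i_kz^{i'}_k-|z^{i'}|^2\Big)=\alpha\big(1+|z^i|^2-|z^i-z^{i'}|^2\big).$$
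For $i'\ne i$ we have $\epsilon/\alpha\le|z^i-z^{i'}|^2\le1$. The edges are therefore as follows.

| Hypothesis $h_{i'j'}$ | Edge under $\mathcal D_{\lambda^i}$ | Edge under $P_{ij}$ |
|---|---|---|
| $i'\ne i$ | in $[0,\delta_i]$ | $0$ |
| $i'=i,\ j'\ne j$ | $\epsilon+\delta_i$ | $\epsilon$ |
| $i'=i,\ j'=j$ | $\epsilon+\delta_i$ | $\epsilon+2\delta_i$ |

Hence $\operatorname{disc}(P_{ij},\mathcal D_{\lambda^i})=\delta_i$. On each source the hypotheses are thresholds, and $m_k\ge n$. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives $\mathbb E\operatorname{disc}(\overline{\mathcal D}_{\lambda^i},\mathcal D_{\lambda^i})\le C/\sqrt n=o(\epsilon)$.

*The learner.* The law of the source samples does not depend on $(i,j)$, so we may regard them as the learner's internal randomness. Apply Lemma 5 with $u=\gamma$. Since $1/(1+\gamma)\ge1-\gamma$, the exponent there is at most
$$\gamma\big((1-\gamma)^2-(1-\gamma)+o(1)\big)\frac q4\log R,$$
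which tends to $-\infty$. Next, $n\beta^2\le d/4$ gives $\sqrt{e^{n\beta^2}/J}\le e^{-d/25}\le e^{-R/25}$, while $\theta+\beta\le2\sqrt{pR/n}$. Thus the expected absolute edge of the learner's output $g$ is $o(\epsilon)$.

The best hypothesis has edge $\epsilon+2\delta_i$, and $\mathcal E(\lambda^*)\le\mathcal E(\lambda^i)$. Consequently,
$$\operatorname{ex}(g)-(1+\eta)\mathcal E(\lambda^*)\ge\epsilon-\Big|\frac12-\mathcal L_{P_{ij}}(g)\Big|-2\eta\delta_i-4\operatorname{disc}(\overline{\mathcal D}_{\lambda^i},\mathcal D_{\lambda^i}).\tag{5}$$
As $\eta\sqrt R\le1$, we have $2\eta\delta_i\le4\eta\alpha\le\sqrt{p/n}=o(\epsilon)$. So for some pair $(i,j)$, the right side of (5) has expectation $(1-o(1))\epsilon$. Letting $\gamma\to0$ finishes the proof. ∎

The first bound of Theorem 6 covers bounded $R$ and the second covers large $R$. This completes the proof of Theorem 1.

The construction shows somewhat more. The sources and the target marginal do not depend on $(i,j)$, so unlabeled target data does not help. The three subtracted terms in (5) are nonnegative, so by Markov's inequality the asymptotic bound also holds with probability $1-o(1)$.

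The construction also shows that the coefficient of $\mathcal E(\lambda^*)$ cannot usefully be lowered. With the parameters for $\eta=0$ and large $R$, a coefficient $1-t$ leaves a penalty of at least $t\alpha=\Omega(t\min\{1,\sqrt{d/n}\})$. For fixed $t>0$, this is the rate of learning from the target alone.

## 4 Fixed source losses

The loss vectors in Theorem 6 lie on a paraboloid. We now ask which sets of source losses force a penalty larger than $n^{-1/2}$.

Let the sources be known, and fix a compact set $K$. Define
$$\operatorname{Pen}(K,n)=\sup\ \inf_{\mathcal A}\ \sup_{\mathcal D_0}\ \mathbb E\big[\operatorname{ex}(h_{\mathcal A})-\mathcal E(\lambda^*)\big],$$
where the first supremum is over all classes and sources whose set of loss vectors is $K$.

Let $N_K(\epsilon)$ be the least size of a set $S\subset K$ with $\min_{v\in S}\operatorname{gap}_\lambda(v)\le\epsilon$ for every $\lambda\in\Delta_p$. Such a set is an additive version of the approximate convex Pareto sets of Diakonikolas and Yannakakis (2008). Note that $N_K(0)$ is finite exactly when $f$ is piecewise linear with finitely many pieces. By (1) and (2),
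$$\operatorname{Pen}(K,n)\le\psi_K(n):=\inf_{\epsilon>0}\Big\{\epsilon+\sqrt{\frac{\log N_K(\epsilon)}{2n}}\Big\}.$$

**Theorem 7.** *Let $K\subset(0,1/2)^p$ be nonempty and compact. If $N_K(0)<\infty$, then $\operatorname{Pen}(K,n)=O(n^{-1/2})$. Otherwise $\sqrt n\,\psi_K(n)\to\infty$, and for all large $n$,*
$$\frac{c\min_\lambda f(\lambda)}{\sqrt p}\,\psi_K(n)\le\operatorname{Pen}(K,n)\le\psi_K(n).$$

The proof is in Appendix C. For every such $K$ with $N_K(0)=\infty$, plain model selection over a smallest approximate convex Pareto set thus has the optimal rate in $n$. Rates strictly between $n^{-1/2}$ and $\sqrt{\log(n)/n}$ do occur.

**Example 8.** Let $p=2$. For a compact set $W\subset[0,1/2]$, let
$$K=\Big\{\Big(\tfrac12-\tfrac{1+2w-w^2}{8},\ \tfrac12-\tfrac{1-w^2}8\Big):w\in W\Big\}.$$
At $\lambda=(z,1-z)$, the vector indexed by $w$ has gap $\frac18\big((z-w)^2-\operatorname{dist}(z,W)^2\big)$. For $W=[0,1/2]$, this gives $N_K(\epsilon)=\Theta(\epsilon^{-1/2})$ and penalty $\Theta(\sqrt{\log(n)/n})$. For $W=\{0\}\cup\{2^{-k}:k\ge1\}$, it gives $N_K(\epsilon)=\Theta(\log(1/\epsilon))$ and penalty $\Theta(\sqrt{\log\log(n)/n})$.

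## 5 Known discrepancy level

Adapting to an unknown bias often costs a logarithm (Lepski, 1990), and the levels $\delta_i$ in Theorem 6 do vary with $i$. We show that this effect accounts for exactly one of the $p-1$ dimensions.

Let the sources be known and the VC-dimension unrestricted. The learner is now given a level $\bar\delta\ge0$ with $\mathcal E(\lambda^*)\le2\bar\delta$. Define
$$\operatorname{Pen}^{\rm known}(p,n)=\sup_{\mathcal H,\mathcal D_1,\dots,\mathcal D_p,\bar\delta}\ \inf_{\mathcal A}\ \sup_{\mathcal D_0:\,\mathcal E(\lambda^*)\le2\bar\delta}\big(\mathbb E\operatorname{ex}(h_{\mathcal A})-2\bar\delta\big).$$

**Theorem 9.** *For fixed $p\ge2$, as $n\to\infty$,*
$$\operatorname{Pen}^{\rm known}(p,n)=\sqrt{\frac{(p-2+o(1))\log n}{8n}}.$$

The proof is in Appendix D. With three or more sources, the logarithm is thus present even in the ordinary minimax risk over a discrepancy neighborhood of known radius.

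## 6 Conclusion

We determined the penalty for competing with the best source mixture, including its leading constant and its dependence on $p$, $d$ and the slack $\eta$. The logarithm is the price of keeping coefficient one on the benchmark, and any fixed slack removes it. Our results concern the zero-one loss, and the lower bounds are worst-case over hypothesis classes. The penalty of specific classes, such as halfspaces, remains open, as does the exact constant in Theorem 7.

## Appendix A. Proofs for the algorithm

Let $V$ be the quotient of $\{w\in\mathbb R^p:\sum_kw_k=0\}$ by the null space of $\|\cdot\|$. It is a normed space of dimension at most $q$, with unit ball $B$. Every $v\in K$ defines a functional in the dual ball $B^\circ$. Both lemmas are immediate if $V=\{0\}$, so assume otherwise.

### A.1 Proof of Lemma 2

We adapt the argument of Dudley (1974) and Bronshtein and Ivanov (1975). Related polytope approximations in high dimension are due to Barvinok (2014) and Naszódi et al. (2020).

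By Milman's ellipsoid theorem (Pisier, 1989, Chapter 7), there is an inner product on $V$ for which $B$ and $B^\circ$ are each covered by $C^q$ Euclidean unit balls. Here $V$ is identified with its dual through this inner product.

For $\lambda\in\Delta_p$ with $\|\lambda-\mu\|\le r$, let $x_\lambda=(\lambda-\mu)/r\in B$, and let $y_\lambda\in B^\circ$ be the functional of $v(h_\lambda)$. The points $x_\lambda-y_\lambda$ lie in a union of $C^{2q}$ Euclidean balls of radius 2. Choose a maximal set $\Lambda$ of weights for which these points are $2\sqrt\tau$-separated. Comparing volumes gives $|\Lambda|\le C^{2q}(1+2/\sqrt\tau)^q\le(C_1/\tau)^{q/2}$.

Given $\lambda$, take $\lambda'\in\Lambda$ whose point is within $2\sqrt\tau$ of that of $\lambda$. Using $4\langle a,b\rangle\le\|a+b\|_2^2$, we obtain
$$\operatorname{gap}_\lambda(v(h_{\lambda'}))+\operatorname{gap}_{\lambda'}(v(h_\lambda))=r\langle x_\lambda-x_{\lambda'},\,y_{\lambda'}-y_\lambda\rangle\le\frac r4\|(x_\lambda-y_\lambda)-(x_{\lambda'}-y_{\lambda'})\|_2^2\le\tau r.$$
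Both gaps are nonnegative, so the first is at most $\tau r$. ∎

### A.2 Proof of Lemma 3

We use a minimum distance estimate in the manner of Yatracos (1985). Take a $1/2$-net of the unit sphere of $V$ with at most $5^q$ points. For each net point, choose a hypothesis that attains its norm. The resulting set $G$ satisfies $\max_{h\in G}|\langle w,v(h)\rangle|\ge\|w\|/2$ for all $w\in V$.

Let $\widehat{\mathcal L}$ be the empirical target risk, and let $\mu\in\Delta_p$ minimize $\max_{h\in G}|\langle\mu,v(h)\rangle-\widehat{\mathcal L}(h)|$. At $\lambda^*$ this objective is at most $\delta+\xi$, where $\xi=\max_{h\in G}|\widehat{\mathcal L}(h)-\mathcal L_{\mathcal D_0}(h)|$. Hence $\|\mu-\lambda^*\|\le4(\delta+\xi)$. Hoeffding's maximal inequality gives $\mathbb E\xi\le\sqrt{\log(2\cdot5^q)/(2n_1)}\le\sqrt{p/n_1}$. ∎

## Appendix B. Proof of Lemma 5

Identify $g$ with its mean prediction $g(x)\in[-1,1]$. Put $c_i=\mathbb E_x[ga_i\mid s=0]$ and $c_{ij}=\mathbb E_x[gb_{ij}\mid s=1]$. Bessel's inequality gives $\sum_ic_i^2\le1$ and $\sum_{i,j}c_{ij}^2\le1$. The edge of $g$ satisfies
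$$\Big|\frac12-\mathcal L_{P_{ij}}(g)\Big|=\frac12\big|(1-\gamma)\theta c_i+\gamma\beta_ic_{ij}\big|\le\theta|c_i|+\beta|c_{ij}|.\tag{6}$$

Let $Q$ have the same input marginal and an independent uniform label. Index the examples by $l$. The likelihood ratio of the sample under $P_{ij}$ against $Q$ is $A_iB_{ij}$, where
$$A_i=\prod_{l:\,s_l=0}(1+\theta y_la_{i,l}),\qquad B_{ij}=\prod_{l:\,s_l=1}(1+\beta_iy_lb_{ij,l}).$$
Under $Q$, conditionally on $(s_l,y_l)_{l\le n}$, all these variables are independent with mean one. The conditional second moment of $B_{ij}$ is at most $e^{n\beta^2}$. Write $\zeta=\sqrt{e^{n\beta^2}/J}$.

By the Cauchy–Schwarz inequality, conditional independence and Jensen's inequality,
$$\mathbb E|c_{ij}|=\frac1{NJ}\sum_{i,j}\mathbb E_Q\big[A_iB_{ij}|c_{ij}|\big]\le\frac1{NJ}\sum_i\mathbb E_Q\Big[A_i\Big(\sum_jB_{ij}^2\Big)^{1/2}\Big]\le\zeta.\tag{7}$$

The average $\bar B_i=\frac1J\sum_jB_{ij}$ has conditional variance at most $\zeta^2$. Hence $\mathbb E_Q[A_i|\bar B_i-1|]\le\zeta$. Since $(1+u)/u\ge2$, we also have $\sum_i|c_i|^{(1+u)/u}\le1$. The inequalities of Hölder and Jensen now give
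$$\mathbb E|c_i|\le\zeta+\frac1N\mathbb E_Q\sum_iA_i|c_i|\le\zeta+\frac1N\Big(\sum_i\mathbb E_QA_i^{1+u}\Big)^{1/(1+u)}.\tag{8}$$

For $k\ge1$ we have $0\le\binom{1+u}{2k}\le\binom{1+u}2$. So, for a uniform sign $\sigma$,
$$\mathbb E(1+\theta\sigma)^{1+u}=\sum_{k\ge0}\binom{1+u}{2k}\theta^{2k}\le1+\frac{u(1+u)\theta^2}{2(1-\theta^2)}.$$
It follows that $\mathbb E_QA_i^{1+u}\le\exp\big(\frac{u(1+u)n\theta^2}{2(1-\theta^2)}\big)$. Substituting this into (8) and combining with (6) and (7) proves the lemma. ∎

## Appendix C. Proof of Theorem 7

We first find many weights such that no loss vector is nearly optimal for more than a few of them. Let $T=8p+9$.

**Lemma 10.** *Let $\sigma>0$, and suppose that $M=N_K(\sigma)$ is large enough in terms of $p$. There are $\lfloor M^{1/4}\rfloor$ weights $\lambda^i\in\Delta_p$ such that each $v\in K$ satisfies $\operatorname{gap}_{\lambda^i}(v)\le\sigma/2$ for at most $T$ indices $i$.*

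*Proof.* Let $\Lambda$ be a finite $\sigma/2$-net of $\Delta_p$ in $\ell_1$, and put $\Lambda_v=\{\lambda\in\Lambda:\operatorname{gap}_\lambda(v)\le\sigma/2\}$. These sets cover $\Lambda$. By the Lipschitz property, every subcover has at least $M$ members.

The condition $\lambda\in\Lambda_v$ reads $\langle(\lambda,f(\lambda)+\sigma/2),(v,-1)\rangle\le0$. Hence the set system and its dual have VC-dimension at most $p+1$. Let $t^*$ be its fractional covering number. The ε-net theorem (Haussler and Welzl, 1987; Matoušek, 2002, Chapter 10) gives $M\le Cp\,t^*\log(2t^*)$, so $t^*\ge2\sqrt M$ for large $M$. By linear programming duality, some distribution on $\Lambda$ gives every $\Lambda_v$ mass at most $1/(2\sqrt M)$.

By the VC uniform convergence bound, there is then a multiset of at most $CpM$ points of which each $\Lambda_v$ contains a fraction at most $M^{-1/2}$. By Sauer's lemma, the sets have at most $M^{2(p+1)}$ traces on this multiset when $M$ is large.

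Draw $\lfloor M^{1/4}\rfloor$ points from the multiset, independently and uniformly. A given trace contains at least $T$ of the draws with probability at most $(M^{1/4}M^{-1/2})^T=M^{-T/4}$. Since $T/4>2(p+1)$, a union bound finishes the proof. ∎

*Proof of Theorem 7.* The case $N_K(0)<\infty$ follows from $\operatorname{Pen}(K,n)\le\psi_K(n)$. Suppose that $N_K(0)=\infty$. By compactness of $K$, we have $N_K(\epsilon)\to\infty$ as $\epsilon\to0$. For every $A>0$,
$$\sqrt n\,\psi_K(n)\ge\min\Big\{A,\sqrt{\tfrac12\log N_K(A/\sqrt n)}\Big\},$$
and so $\sqrt n\,\psi_K(n)\to\infty$.

Put $\sigma=\psi_K(n)/2$, which tends to zero. The definition of $\psi_K$ gives $\log N_K(\sigma)\ge2n\sigma^2\to\infty$.

*Parameters.* Let $\omega$ be the correlation between the majority of $T$ uniform signs and one of those signs. Khintchine's inequality gives $\omega\ge1/\sqrt{2T}$. Fix $\kappa>0$, independent of $n$, with $\max f+3\kappa<1/2$ and $16\kappa\le\omega\min f$. Take $n$ large enough that $\sigma\le\kappa$.

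By the pigeonhole principle, a fixed fraction of the weights of Lemma 10 lie within $\ell_1$-distance $\kappa$ of one point $\lambda^0\in\Delta_p$. Call them $\lambda^1,\dots,\lambda^N$. For large $n$, we have $\log N\ge\frac15\log N_K(\sigma)\ge\frac25n\sigma^2$. Set $\gamma=1/2$, $\beta=1$, and
$$\nu=f(\lambda^0)+3\kappa,\quad\theta=\frac\sigma2,\quad\epsilon=\frac{\nu\omega\theta}2,\quad\delta_i=\nu-f(\lambda^i)-\epsilon,\quad\beta_i=\frac{4\delta_i}{\nu\omega}.$$
Then $\epsilon\le\sigma/2$, $\kappa\le\delta_i\le4\kappa$ and $\beta_i\le1$. Take $J\ge n^2e^n$.

*The instance.* Let $\mathcal D_1,\dots,\mathcal D_p$ and $\mathcal U$ be uniform on disjoint copies of $[0,1]$, with label $+1$. The possible targets are $2\nu P_{ij}+(1-2\nu)\mathcal U$. For $v\in K$, define
$$I(v)=\{i:\operatorname{gap}_{\lambda^i}(v)\le\sigma/2\},\qquad I_0(v)=\{i:\operatorname{gap}_{\lambda^i}(v)=0\}.$$
The class has one hypothesis $h_{v,j}$ for each $v\in K$ and $j\le J$, defined as follows.

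- On $\mathcal D_k$, it errs on an initial interval of length $v_k$. The set of loss vectors is thus $K$.
- On $\mathcal U$, it errs on an initial interval of length $(\langle\lambda^0,v\rangle-\nu)_+/(1-2\nu)$, which is at most $1/2$.
- When $s=0$, it predicts the majority of $(a_i)_{i\in I(v)}$. When $s=1$, it predicts the majority of $(b_{ij})_{i\in I_0(v)}$. Each list is padded to length $T$ with further independent signs of the input.

Under the target with index $(i,j)$,
$$\mathcal L_{\mathcal D_0}(h_{v,j'})=\max\{\nu,\langle\lambda^0,v\rangle\}-\epsilon\,1_{i\in I(v)}-2\delta_i\,1_{i\in I_0(v),\,j'=j}.$$

*The discrepancy.* We compare this risk with $\ell=\langle\lambda^i,v\rangle$, using $|\langle\lambda^0,v\rangle-\ell|\le\kappa$.

If $i\notin I(v)$, then $\ell>f(\lambda^i)+\epsilon=\nu-\delta_i$. The risk minus $\ell$ therefore lies in $[-\kappa,\delta_i]$.

If $i\in I(v)$, then $\langle\lambda^0,v\rangle\le f(\lambda^0)+2\kappa+\sigma/2\le\nu$. When also $i\in I_0(v)$ and $j'=j$, the risk is $f(\lambda^i)-\delta_i=\ell-\delta_i$. Otherwise it is $f(\lambda^i)+\delta_i$, which lies in $[\ell,\ell+\delta_i]$.

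Hence $\mathcal E(\lambda^*)\le2\delta_i$, and the best hypothesis has risk $\nu-\epsilon-2\delta_i$.

*The learner.* Every classifier $g$ has target risk at least $2\nu\mathcal L_{P_{ij}}(g)$. A target sample of size $n$ can be simulated from $n$ examples of $P_{ij}$, so Lemma 5 applies. With $u=1$, its exponent is at most $(\frac18-\frac15+o(1))n\sigma^2\to-\infty$. Its second term is at most $2/n=o(\theta)$.

The expected risk of the learner is therefore at least $\nu(1-o(\theta))$. Thus $\operatorname{Pen}(K,n)\ge(1-o(1))\epsilon$, where $\epsilon=\nu\omega\psi_K(n)/8$. Since $\nu\ge\min f$ and $\omega\ge c/\sqrt p$, the theorem follows. ∎

## Appendix D. Proof of Theorem 9

**Lower bound.** Taking $\bar\delta=0$ shows that the penalty is nonnegative, which settles $p=2$.

For $p\ge3$, repeat the proof of Theorem 6 with $d=n$ and $\eta=0$, making two changes. Replace $q$ by $q-1$ in $\theta$ and $\epsilon$, and take the packing inside the hypersurface $\{z\in[0,1]^q:|z|=1/2\}$. For fixed $p$, this hypersurface contains $\Omega(\rho^{-(q-1)})$ points that are $\rho$-separated. We can therefore take $\log N=(1+o(1))\frac{q-1}4\log n$. All the $\delta_i$ are now equal, and we give their common value to the learner as $\bar\delta$. The rest of the proof is unchanged.

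**Upper bound.** Let $\epsilon=n^{-1/2}$. Implied constants below may depend on $p$.

*Covering one level.* We claim that for each $t\in\mathbb R$ there is a nonempty set $S_t$ of $O(\epsilon^{-(q-1)/2})$ hypotheses such that, for all $\lambda\in\Delta_p$,
$$f(\lambda)\le t\quad\Longrightarrow\quad\min_{h\in S_t}\langle\lambda,v(h)\rangle<t+2\epsilon.\tag{9}$$

The compact set $\{f\le t\}$ is at $\ell_1$-distance at least $2\epsilon$ from the convex set $W=\{\lambda\in\Delta_p:f(\lambda)\ge t+2\epsilon\}$. By Dudley (1974), a nonempty compact convex set of bounded diameter in $\mathbb R^q$ is contained in a polytope with $O(\epsilon^{-(q-1)/2})$ facets that lies within distance $\epsilon$ of it. Move the facets slightly outward. This gives $O(\epsilon^{-(q-1)/2})$ closed halfspaces that miss $W$ and cover $\{f\le t\}$. If $W$ is empty, use the whole space instead.

For each such region $F$, the compact convex sets $\{\lambda\in F\cap\Delta_p:\langle\lambda,v\rangle\ge t+2\epsilon\}$, indexed by $v\in K$, have empty intersection. By Helly's theorem, at most $p$ of them already have empty intersection. The corresponding hypotheses, over all $F$, form $S_t$.

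*The learner.* Split the sample into one training part and two validation parts. Each validation part has size $n_1=\lceil n/\sqrt{\log n}\rceil$. For each $t$, run exponential weights on the training part, with a uniform prior on the union of the sets $S_{t-2^k\epsilon}$ over $k\ge0$ with $2^k\epsilon\le1$. Call the output $g_t$. For all $t$, the regret term in (2) is bounded by a common value
$$U=\sqrt{\frac{(q-1+o(1))\log n}{8n}}.$$

Say that $t$ *passes* if the empirical risk of $g_t$ on the first validation part is at most $t+\bar\delta+2\epsilon+U$. Bisect $[0,4]$ until the interval has length at most $\epsilon$, keeping the lower half exactly when the midpoint passes. This visits $O(\log n)$ midpoints. Among their predictors, return the best one on the second validation part.

*Analysis.* Let $t^*=f(\lambda^*)$ and fix $s\in[\epsilon,1]$. Consider the ideal bisection that keeps the lower half exactly when the midpoint satisfies $t\ge t^*+s$. Its midpoints do not depend on the sample. By the inequalities of Azuma and Hoeffding, except with probability $O(\log n)\,e^{-cn_1s^2}$, both of the following hold at each ideal midpoint $t$:

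- the risk of $g_t$ exceeds that of its best candidate by at most $U+s/4$;
- its empirical risk on the first validation part is within $s/4$ of its risk.

Assume this event, and choose $k$ with $s/2<2^k\epsilon\le s$. At an ideal midpoint $t\ge t^*+s$, apply (9) at level $t-2^k\epsilon$. It supplies a candidate with target risk at most $t-s/2+2\epsilon+\bar\delta$. Hence $t$ passes.

The actual bisection therefore either follows the ideal one to the end, or first departs from it by passing at a midpoint below $t^*+s$. In the first case, the final upper endpoint is a passing midpoint, because the first midpoint is $2\ge t^*+s$. In both cases, the learner visits a passing ideal midpoint $t\le t^*+s+\epsilon$. There,
$$\mathcal L_{\mathcal D_0}(g_t)\le t^*+\bar\delta+U+5s.$$
For $s>1$, this inequality holds trivially at every visited midpoint.

Since $\inf_h\mathcal L_{\mathcal D_0}(h)\ge t^*-\bar\delta$, integrating over $s$ shows that the best visited predictor has expected excess risk at most
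$$2\bar\delta+U+O\big(\sqrt{\log\log(n)/n_1}\big).$$
The final selection adds another $O(\sqrt{\log\log(n)/n_1})$. Both error terms are $o(\sqrt{\log(n)/n})$, which completes the proof. ∎
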